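# Random steps can make the relaxation algorithm for linear semi-infinite systems terminate exponentially sooner

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxation algorithm for a linear semi-infinite system in $\mathbb R^n$ moves towards a most violated constraint with a step parameter in $(0,2]$. Ferrer, Goberna, González-Gutiérrez and Todorov proposed drawing this parameter uniformly from $[\nu,2]$. We ask whether randomness lowers the worst-case number of iterations needed to reach the solution set exactly. We assume that the subproblems are solved exactly and that the starting point lies within $\kappa$ radii of the centre of a ball of solutions. For $\kappa>\sqrt2$, every deterministic rule that computes the step from the history of the run needs exponentially many iterations in $n$. In contrast, for each $\nu\in(0,2)$ there is $\kappa_\nu>\sqrt2$ such that random steps need $O(n\log^2n)$ iterations on average when $\kappa<\kappa_\nu$. For $\nu\le1$, $\kappa_\nu$ is the golden ratio. A restriction on $\kappa$ is needed at both ends. For $\kappa<\sqrt2$ the fixed step $2$ needs $O(1)$ iterations, and for large $\kappa$ no choice of steps in $[\nu,2]$ gives a polynomial bound.

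**Keywords:** Linear semi-infinite systems, relaxation method, random step size, finite termination.

## 1 Introduction

We are concerned with the problem

$$(LFP)\quad\text{Find }x\in\mathbb R^n\text{ such that }a(t)^\top x\ge b(t)\ \text{ for all }t\in T,$$

where $n\ge2$, $T$ is a compact metric space, $a$ and $b$ are continuous, and $\|a(t)\|=1$ for all $t$. Its solution set is $F=\{x:\varphi(x)\le0\}$, where $\varphi(x):=\max_{t\in T}\big(b(t)-a(t)^\top x\big)$. At an iterate $x^r\notin F$, the relaxation algorithm selects an index $t_r$ attaining $\mu_r:=\varphi(x^r)$, chooses a step $\lambda_r\in(0,2]$, and sets

$$x^{r+1}:=x^r+\lambda_r\mu_r\,a(t_r).\tag{1}$$

Let $N\le\infty$ be the first $r$ with $x^r\in F$.

The method is due to Agmon [1] and to Motzkin and Schoenberg [11]. For finite $T$ and $\dim F=n$, it terminates with the fixed step $2$ [11] and with fixed steps close enough to $2$ [5]. However, $N$ can be exponential in the encoding length when $F$ is thin [6, 14]. Convergence for infinite $T$ is studied in [7]. Termination can also be forced by overshoots that do not shrink in proportion to $\mu_r$ [2, 9], but such methods leave the range $\lambda_r\le2$.

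Ferrer et al. [4] compared the fixed step algorithm, FISRA, with a variant, RASRA, whose steps are uniformly distributed on $[\nu,2]$. They reported that RASRA generally needs fewer iterations, although the best tuned fixed step beat the best tuned $\nu$. Their convergence theorems hold for arbitrary step sequences, so randomness plays no part in them. Convergence under random relaxations is treated in much greater generality in [3]. The closest comparison of random and deterministic steps that we know is that of Grimmer, Shu and Wang [8]. They show that a random schedule beats all fixed schedules by a polynomial factor, for gradient descent on smooth convex functions.

We ask whether the randomness of RASRA achieves anything that a deterministic choice of steps cannot. Let $\mathcal P(n,\kappa)$ be the class of problems (LFP), together with a starting point $x^0$, such that $F$ contains a ball of some centre $z$ and radius $\delta>0$ with

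$$\|x^0-z\|\le\kappa\delta.\tag{2}$$

For $0<\nu<2$ put

$$\kappa_\nu:=\left(\frac{3+\sqrt{9-4\max\{\nu,1\}}}{2}\right)^{1/2}\in\Big(\sqrt2,\ \frac{1+\sqrt5}{2}\Big].$$

Table 1 summarizes our results. In the range $\sqrt2<\kappa<\kappa_\nu$, RASRA is optimal up to logarithmic factors, while every deterministic rule is exponentially slower in the worst case. We know of no earlier separation of this kind for (1).

Table 1: Worst case over $\mathcal P(n,\kappa)$, for fixed $\kappa$ and $\nu$

| Range | Steps | Iterations | Source |
|---|---|---|---|
| $\kappa>\sqrt2$ | arbitrary in $(0,2]$ | at least $n-1$ | Example 4 |
| $\kappa>\sqrt2$ | deterministic function of the history | $e^{\Omega(n)}$ | Theorem 5 |
| $\kappa<\kappa_\nu$ | RASRA | $O(n\log^2n)$ on average | Theorem 8 |
| $\kappa<\sqrt2$ | $\lambda_r\equiv2$ | $O(1)$ | Proposition 10 |
| $\kappa$ large in terms of $\nu$ | arbitrary in $[\nu,2]$ | $e^{\Omega(\sqrt n)}$ | Theorem 11 |

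These results concern exact arithmetic, exact maximizers $t_r$ and exact feasibility. The implementations in [4] use positive tolerances instead.

Section 2 collects three elementary lemmas. Section 3 treats deterministic steps, and Section 4 treats random steps. Section 5 shows that the range of $\kappa$ must be limited at both ends, and Section 6 states the conclusions.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $\operatorname{conv}$ for the convex hull and $\operatorname{vol}$ for the volume. The *violation* of constraint $t$ at $x$ is $b(t)-a(t)^\top x$. The function $\varphi$ is convex and $1$-Lipschitz, and $z+\delta\mathbb B\subset F$ if and only if $\varphi(z)\le-\delta$.

A *run* is any sequence generated by (1), with any choice among the maximizers. We abbreviate $a_r:=a(t_r)$. When the steps are random, the choices are measurable, and $\lambda_r$ is independent of everything up to and including the choice of $t_r$.

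The first lemma is a local version of the length estimate in [7] and [4, (11)].

**Lemma 1** *Let $\kappa\le2$ and $\nu>0$. Consider a run with steps in $[\nu,2]$ on a problem of $\mathcal P(n,\kappa)$. For $r<N$,*

$$\|x^r-z\|\le\kappa\delta,\qquad\mu_r\le\delta,\qquad L_r:=\sum_{r\le k<N}\lambda_k\mu_k\le8\mu_r.$$

*Moreover, let $0<\varepsilon\le\frac12$ and $J=J(\varepsilon):=\lceil\frac8\nu\ln\frac{8}{\nu\varepsilon}\rceil$. If $r+J<N$, then $\mu_{r+J}\le\varepsilon\mu_r$.*

**Proof.** If $\varphi(y)\le-s\le0$, then $a_k^\top(y-x^k)\ge\mu_k+s$. Since $\lambda_k\le2$, this gives

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2s\lambda_k\mu_k.\tag{3}$$

Taking $y=z$, we get $\mu_r+\delta\le\|x^r-z\|\le\kappa\delta$, which proves the first two bounds.

Now take $y=x^r+\frac{2\mu_r}{\mu_r+\delta}(z-x^r)$. By convexity $\varphi(y)\le-\mu_r$, and $\|y-x^r\|\le4\mu_r$. Summing (3) over $k\ge r$ yields $L_r\le8\mu_r$. Hence $L_{k+1}\le(1-\nu/8)L_k$ for all $k<N$, and so $\nu\mu_{r+J}\le L_{r+J}\le8\mu_re^{-\nu J/8}$. ■

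**Lemma 2** *If $e$ is a unit vector and $a(t)^\top e\ge\rho>0$ for all $t$, then the problem belongs to $\mathcal P(n,\kappa)$ for every $x^0$ and every $\kappa>1/\rho$.*

**Proof.** Take $z=x^0+De$ and $\delta=\rho D-\varphi(x^0)$, with $D$ large. ■

The last lemma is standard.

**Lemma 3** *If $\varepsilon>0$ and $M\le e^{\varepsilon^2d/4}$, there are unit vectors $u_1,\dots,u_M\in\mathbb R^d$ with $|u_j^\top u_k|\le\varepsilon$ for $j\ne k$.*

**Proof.** Draw them independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability of failure is at most $M(M-1)e^{-\varepsilon^2d/2}<1$. ■

## 3 Termination with deterministic steps

When $\kappa>\sqrt2$, no choice of steps avoids linear growth in $n$.

**Example 4** Let $1/\kappa<\rho<1/\sqrt2$. Consider the constraints $\sqrt{1-\rho^2}\,x_k+\rho x_n\ge0$, $k=1,\dots,n-1$, with $x^0=(0,\dots,0,-1)$. This problem is in $\mathcal P(n,\kappa)$ by Lemma 2. A constraint not yet selected has violation $-\rho x_n$, and the others have smaller violation. So, while an unselected constraint remains, one of them is selected and $x_n$ is multiplied by $1-\lambda_r\rho^2>0$. Hence $N\ge n-1$ for every run.

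A *deterministic rule* computes $\lambda_r\in(0,2]$ as an arbitrary function of $x^0$ and of the pairs $(a(t_k),b(t_k))$, $k\le r$. This covers FISRA, all predetermined sequences, and adaptive choices. The next proof uses a resisting oracle in the sense of Nemirovsky and Yudin [12].

**Theorem 5 (Deterministic steps)** *For every $\kappa>\sqrt2$ there is $c>0$ with the following property. For every $n$ and every deterministic rule, some problem of $\mathcal P(n,\kappa)$ has $N\ge\lfloor e^{c(n-1)}\rfloor$. This problem has a finite index set, and the maximizer $t_r$ is unique at each iteration.*

**Proof.** Fix $\rho\in(1/\kappa,1/\sqrt2)$ and $\varepsilon\in(0,\rho^2]$ with $\gamma:=\rho^2+\varepsilon<\frac12$. Apply Lemma 3 with $d=n-1$ and $M=\lfloor e^{\varepsilon^2(n-1)/4}\rfloor$, and put $a(k):=(\sqrt{1-\rho^2}\,u_k,\rho)$. Then

$$0\le a(j)^\top a(k)\le\gamma\qquad(j\ne k).\tag{4}$$

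We define the right-hand sides by simulating the rule in phases. Phase $k$ starts from a point $y^k$ and a number $m_k>0$, where $y^1=x^0=0$ and $m_1=1$. Set $b(k):=a(k)^\top y^k+m_k$, and present constraint $k$ to the rule for as long as it is violated.

Each iteration multiplies this violation by $1-\lambda_r$, so the phase ends at the first step $\lambda_r\ge1$. If it never ends, the construction stops with $k$ constraints. Otherwise, let $y^{k+1}$ be the point reached, and let $m_{k+1}$ be $\frac{1-2\gamma}2$ times the last positive violation of the phase. We perform at most $M$ phases.

We check that the simulation is the actual run on the resulting system. Let $x$ be an iterate of phase $k$, at which constraint $k$ has violation $\mu>0$. By (4), the constraints $j<k$ are still satisfied at $x$.

Consider a constraint $j>k$. Since $m_{i+1}\le m_i/2$, we have $\sum_{i>k}m_i<2m_{k+1}\le(1-2\gamma)\mu$. The rest of phase $k$ has length at most $2\mu$, and each phase $i$ has length at most $2m_i$. Thus the violation of constraint $j$ at $x$ is

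$$m_j+a(j)^\top(y^j-x)\le m_j+2\gamma\Big(\mu+\sum_{k<i<j}m_i\Big)\le2\gamma\mu+\sum_{i>k}m_i<\mu.$$

So $k$ is the unique maximizer at $x$. Either some phase is infinite or there are $M$ phases, and in both cases $N\ge M$. Lemma 2 completes the proof. ■

The theorem applies to each realization of the steps of RASRA, provided it is fixed before the problem is chosen. The gain in the next section therefore comes from the unpredictability of the steps, and varying them is not enough.

## 4 Termination with random steps

We show that two different choices of steps lead to two well separated points, unless the run makes progress of another kind. The normals still relevant at these points lie essentially on opposite sides of a hyperplane. So one of the two choices removes a fixed fraction of their volume. Measuring progress by volume goes back to the cutting plane methods of Levin [10] and Newman [13]. Here the cuts occur only in the analysis, in the space of normals.

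In this section $\kappa\le2$ and the steps lie in $[\nu,2]$, with $\nu>0$. For $x\notin F$ define the compact convex set

$$C(x):=\operatorname{conv}\{a(t):\ a(t)^\top x-b(t)\le16\varphi(x)\},$$

and let $v(x)$ be its element of least norm. Then

$$v(x)^\top u\ge\|v(x)\|^2\qquad\text{for all }u\in C(x).\tag{5}$$

**Lemma 6** *Let $x=x^r$ and $y=x^j$, where $r<j<N$ and $\mu_j\le\varepsilon\mu_r$ with $\varepsilon\le\frac12$. Then:*

*(i) $a_k\in C(x)$ for $r\le k<N$, and $C(y)\subset C(x)$.*

*(ii) $\|v(x)\|\ge(1-16\mu_r/\delta)/\kappa$.*

*(iii) If $\eta\ge\varepsilon$ and $\|v(y)\|^2\le\|v(x)\|^2+\eta^2$, then $v(x)^\top(y-x^k)\le\mu_k+24\eta\mu_r$ for $r\le k\le j$.*

**Proof.** (i) By Lemma 1, the later iterates lie within $8\mu_r$ of $x$. So a constraint violated at one of them has slack at most $8\mu_r$ at $x$. A constraint with slack at most $16\mu_j$ at $y$ has slack at most $16\mu_j+8\mu_r\le16\mu_r$ at $x$.

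(ii) Every $u\in C(x)$ satisfies $u^\top(z-x)\ge\delta-16\mu_r$, and $\|z-x\|\le\kappa\delta$.

(iii) Each constraint defining $C(y)$ has violation at most $\mu_k$ at $x^k$ and at least $-16\mu_j$ at $y$. Taking convex combinations gives $v(y)^\top(y-x^k)\le\mu_k+16\mu_j$. By (i) and (5),

$$\|v(y)-v(x)\|^2\le\|v(y)\|^2-\|v(x)\|^2\le\eta^2.$$

The claim follows because $\|y-x^k\|\le8\mu_r$. ■

Given $\eta\in(0,\frac1{32})$, put

$$\zeta:=\frac{\eta}{64n},\qquad\varepsilon:=\frac{\eta\zeta}{17},\qquad J:=J(\varepsilon).\tag{6}$$

A *stage* is the part of a run from $x^r$ to $x^{\min\{r+J,N\}}$, where $r\in\{J,2J,\dots\}$ and $r<N$. We call it *steady* if $r+J<N$ and $\|v(x^{r+J})\|^2\le\|v(x^r)\|^2+\eta^2$.

**Lemma 7** *Let $\omega\in[1,2)$ and $\kappa<\kappa_\omega$. There is $\eta\in(0,\frac1{32})$, depending only on $\omega$ and $\kappa$, with the following property. Let two runs coincide up to and including the choice of $t_r$, where $r$ starts a stage, and suppose that*

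*(A) $\lambda_r\ge2-\eta$ in the first run;*

*(B) $|\lambda_r-\omega|\le\eta$ and $\lambda_{r+1}\ge2-\eta$ in the second run.*

*If the stage is steady in both runs, then its two endpoints satisfy $\|y^1-y^2\|\ge\eta\mu_r$.*

**Proof.** Fix $p$ with $\kappa_\omega^{-2}<p<\min\{\kappa^{-2},\frac12\}$. Then $1/p$ lies between the roots of $X^2-3X+\omega$, so $3-\omega p-1/p>0$. Consider the convex function

$$\psi(s):=(2-\omega)(1-p)-\frac{1-p}{p}\,s+\frac{s(\omega-1+s)}{\omega}.$$

At $s_0:=1-\omega p$ we have

$$\psi(s_0)=(1-p)\Big(3-\omega p-\frac1p\Big)>0,\qquad\psi'(s_0)=2+\frac1\omega-2p-\frac1p\le3-2p-\frac1p<0.$$

Hence $\psi\ge\psi(s_0)$ on $[0,s_0]$.

Take $\eta$ so small that $2\eta\le2-\omega$ and $(1-16\eta)/\kappa\ge\sqrt p$. Rescale so that $\mu_r=1$, and write $x=x^r$, $a=a_r$ and $v=v(x)$. Lemma 1 gives $\mu_r\le\varepsilon\delta$, so $\|v\|^2\ge p$ by Lemma 6(ii).

Let $u$ be a normal selected during the stage in either run. By (5), $\|a+u\|\ge v^\top(a+u)/\|v\|\ge2\|v\|$. Therefore

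$$v^\top u\ge p,\qquad a^\top u\ge2p-1.\tag{7}$$

Suppose that $\|y^1-y^2\|<\eta$. In what follows, the constants in $O(\eta)$ are absolute.

*The second run.* Let $\lambda,\lambda'$ be its first two steps in the stage. Put $x'=x+\lambda a$ and $f=\varphi(x')\in(0,3]$, and let $a'$ be the normal selected at $x'$. Set $s:=v^\top(y^2-x')\ge0$. Lemma 6(iii), applied at $x'$ and at $x$, gives

$$s\le f+O(\eta),\qquad s\le s_0+O(\eta).\tag{8}$$

The constraint selected at $x'$ has violation at most $1$ at $x$, that is, $f+\lambda a^\top a'\le1$. Thus $1-a^\top a'\ge(\lambda-1+f)/\lambda$. By (7), the path from $x'$ to $y^2$ has length at most $s/p$, and its first segment is $\lambda'fa'$. Hence

$$a^\top(y^2-x)\le\lambda+\frac sp-\lambda'f\,(1-a^\top a')\le\omega+\frac sp-\frac{2s(\omega-1+s)}{\omega}+O(\eta).\tag{9}$$

Here we used (8) and the fact that $f\mapsto f(\omega-1+f)$ increases on $[0,\infty)$.

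*The first run.* Let $\lambda''$ be its first step in the stage, and put $x''=x+\lambda''a$. Then

$$v^\top(y^1-x'')=v^\top(y^1-y^2)+s-(\lambda''-\lambda)\,v^\top a\le s-(2-\omega)p+O(\eta).$$

So the path from $x''$ to $y^1$ has length at most $s/p-(2-\omega)+O(\eta)$. The second inequality in (7) now gives

$$a^\top(y^1-x)\ge2-(1-2p)\Big(\frac sp-(2-\omega)\Big)-O(\eta).\tag{10}$$

Subtracting (9) from (10) and using (8), we obtain

$$\eta>a^\top(y^1-y^2)\ge2\psi(s)-O(\eta)\ge2\psi(s_0)-O(\eta).$$

This is false when $\eta$ is small in terms of $\omega$ and $p$. ■

**Theorem 8 (Random steps)** *Let the steps be independent, with a common law on $[\nu,2]$, $\nu>0$, whose support contains $2$ and some $\omega\in[1,2)$. Let $\kappa<\kappa_\omega$. Then every problem of $\mathcal P(n,\kappa)$ satisfies*

$$\mathbb E\,N\le C\,n\ln^2n,$$

*where $C$ depends only on $\kappa$ and the law. In particular, this holds for RASRA whenever $0<\nu<2$ and $\kappa<\kappa_\nu$.*

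**Proof.** Take $\eta$ from Lemma 7 and $\zeta,\varepsilon,J$ from (6). For $x\notin F$ let

$$K(x):=\operatorname{conv}\big(C(x)\cup\{0\}\big)+\zeta\mathbb B.$$

Call a stage from $x$ to $y$ *productive* if it is not steady, or if $\operatorname{vol}K(y)\le\frac34\operatorname{vol}K(x)$.

From one stage to the next, $K$ shrinks and $\|v\|$ does not decrease, by Lemma 6(i). Also $\zeta\mathbb B\subset K\subset(1+\zeta)\mathbb B$ and $\|v\|\le1$. So any run has at most

$$P:=1+\eta^{-2}+\frac{n\ln(1+1/\zeta)}{\ln(4/3)}$$

productive stages.

We claim that, for any two runs as in (A) and (B), the stage is productive in at least one of them. We may assume that it is steady in both, and that $\mu_r=1$. Let $x=x^r$. Lemma 7 gives $\|y^1-y^2\|\ge\eta$. Put $w:=(y^1-y^2)/\|y^1-y^2\|$.

A constraint defining $C(y^1)$ has violation at least $-16\varepsilon$ at $y^1$ and at most $\varepsilon$ at $y^2$. Its normal therefore satisfies $a(t)^\top w\le17\varepsilon/\eta=\zeta$. The symmetric statement holds for $y^2$. Thus

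$$K(y^1)\subset K(x)\cap\{u:w^\top u\le2\zeta\},\qquad K(y^2)\subset K(x)\cap\{u:w^\top u\ge-2\zeta\}.$$

By Lemmas 1 and 6(i), both points $(y^i-x)/8$ belong to $K(x)$. So the width $\Delta$ of $K(x)$ in the direction $w$ is at least $\eta/8$.

Consider a section of $K(x)$ orthogonal to $w$. The body $K(x)$ contains the two cones joining this section to points where $w^\top u$ is largest and smallest. Hence the section has $(n-1)$-dimensional volume at most $n\operatorname{vol}K(x)/\Delta$. It follows that

$$\operatorname{vol}K(y^1)+\operatorname{vol}K(y^2)\le\Big(1+\frac{4\zeta n}{\Delta}\Big)\operatorname{vol}K(x)\le\frac32\operatorname{vol}K(x),$$

which proves the claim.

Now condition on the history up to and including the choice of $t_r$. By the claim, either every continuation satisfying (A) is productive, or every continuation satisfying (B) is productive. Each of the events (A) and (B) has probability at least some $\pi_0>0$, which depends only on $\eta$, $\omega$ and the law. So each stage is productive with conditional probability at least $\pi_0$, and

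$$\pi_0\sum_{i\ge1}\mathbb P(N>iJ)\le P.$$

Consequently $\mathbb E\,N\le J(1+P/\pi_0)$, where $J=O(\ln n)$ and $P=O(n\ln n)$. For RASRA take $\omega=\max\{\nu,1\}$. ■

For instance, the theorem applies, for $\kappa<\frac{1+\sqrt5}2$, to tossing a coin between projection ($\lambda_r=1$) and reflection ($\lambda_r=2$).

**Remark 9** Distant starting points are covered when the corners of $F$ are not too sharp. Suppose that, for some $\delta>0$ and $\kappa'<\kappa<\kappa_\omega$, every boundary point of $F$ is within $\kappa'\delta$ of the centre of a ball of radius $\delta$ contained in $F$. Theorem 8 then applies from the first iterate with $d(x^r,F)\le(\kappa-\kappa')\delta$.

Let $D$ be the distance from $x^0$ to one such centre. By (3), $\nu\sum_r\mu_r\le D^2/(2\delta)$, and by convexity $d(x^r,F)\le D\mu_r/\delta$. So at most $(D/\delta)^3/(2\nu(\kappa-\kappa'))$ iterations come before that iterate, whatever $n$ is.

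## 5 Limits of the advantage of random steps

The value $\sqrt2$ in Theorem 5 cannot be lowered.

**Proposition 10** *If $\kappa<\sqrt2$ and $\lambda_r\equiv2$, then $N$ is bounded on $\mathcal P(n,\kappa)$ by a constant depending only on $\kappa$.*

**Proof.** Choose $\eta\in(0,\frac1{32})$ with $2(1-16\eta)^2/\kappa^2>1+24\eta$. Define the stages with $\nu=2$, $\varepsilon=\eta$ and $J=J(\eta)$. For a steady stage from $x=x^r$ to $y$, Lemma 6 and (5) would give

$$\frac{2(1-16\eta)^2}{\kappa^2}\,\mu_r\le2\mu_r\|v(x)\|^2\le v(x)^\top(y-x)\le(1+24\eta)\mu_r,$$

a contradiction. So no stage is steady, and $N\le J(2+\eta^{-2})$. ■

For large $\kappa$, on the other hand, the constraints can undo the effect of any choice of steps.

**Theorem 11 (Poorly conditioned problems)** *For every $\nu\in(0,2)$ there are $\kappa^*$ and $\gamma>0$ with the following property. For all large $n$, some problem of $\mathcal P(n,\kappa^*)$ has $N\ge e^{\gamma\sqrt n}$ for every run with steps in $[\nu,2]$.*

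**Proof.** We may assume $\nu\le1$. Put

$$c=\frac{\nu}{100},\qquad\varepsilon=\frac c{24},\qquad S=\frac{64}\nu,\qquad R=\frac{12(S+1)}c,\qquad Q=\lceil(R+10)^2\rceil.$$

Let $L=\lfloor\sqrt{n-1}\rfloor$ and $M=\lfloor e^{2\gamma L}\rfloor$. The number $\gamma\le\varepsilon^4/16$ and a number $\rho\in(0,0.01]$ will be fixed below in terms of $\nu$. We take $n$ large, so that in particular $M\ge2/(c\nu)$.

*Step 1: the system.* Write $x=(w,-h)\in\mathbb R^{n-1}\times\mathbb R$. In $\mathbb R^{n-1}$ choose $L$ disjoint blocks of $L$ coordinates. Let $w_i$ be the component of $w$ in block $i$, and let $w_{-i}=w-w_i$.

In block $i$ take the unit vectors $\xi_{i,k}=(\varepsilon,\sqrt{1-\varepsilon^2}\,u_k)$, $k=1,\dots,M$, where $|u_j^\top u_k|\le\varepsilon^2$ for $j\neq k$ (Lemma 3). Inner products of distinct $\xi$'s lie in $[0,2\varepsilon^2]$. If $w=\sum\alpha_{i,k}\xi_{i,k}$ with $\alpha\ge0$, then $\varepsilon\sum_k\alpha_{i,k}\le\|w\|$ for each $i$, so

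$$\alpha_{i,k}\le\xi_{i,k}^\top w\le\alpha_{i,k}+2\varepsilon\|w\|.\tag{11}$$

Define the affine functions

$$g_k(h):=\rho h+\frac\rho M\sum_{j=k}^M(h-2^{-j}),\qquad k=1,\dots,M,$$

whose slopes $\rho_k$ lie in $[\rho,2\rho]$. For $2^{-M}\le h\le1$ put $U:=\rho h$ and

$$G:=\max_kg_k(h)=U+\frac\rho M\sum_{j=1}^M(h-2^{-j})_+\in[U,2U].$$

Looking at the terms $j=k$ and $j=k-1$, we see that

$$g_k(h)\ge G-\frac U{4M}\quad\Longrightarrow\quad\frac h4<2^{-k}<2h.\tag{12}$$

The constraints are indexed by a block $i$, a label $k$, and a pair $(q,s)$ of one of two types:

- Type I: $q$ is any vector of norm $c$ vanishing on block $i$, and $s=0$.
- Type II: $q=\frac23\xi_{i',k'}$ with $i'\ne i$, and $s=S\rho2^{-k'}$.

With $\sigma:=(1-\rho_k^2-\|q\|^2)^{1/2}\ge\frac12$, the constraint is the one whose violation is

$$g_k(h)+q^\top w-s-\sigma\,\xi_{i,k}^\top w.$$

Its normal $(\sigma\xi_{i,k}-q,\rho_k)$ is a unit vector, and the index set is compact. We start at $h=1$, $w=\rho\xi_{1,1}$. By Lemma 2 we can take $\kappa^*=2/\rho$.

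An iteration with violation $\mu$, step $\lambda$ and length $\ell=\lambda\mu$ gives

$$h^+=h-\ell\rho_k,\qquad w^+=w-\ell q+\ell\sigma\xi_{i,k}.$$

We say that it *writes* in block $i$. Since $(q-\sigma\xi_{i,k})^\top w=\mu-g_k(h)+s$, we have

$$\|w^+\|^2\le\|w\|^2+\ell\,\big(4U-2s-(2-\lambda)\mu\big).\tag{13}$$

Let $W:=\|w\|/U$. We prove by induction that the following hold at $x^r$ for $r\le M$:

(a) $2^{-r}\le h\le1$.

(b) $w=\sum\alpha_{i,k}\xi_{i,k}$ with $\alpha\ge0$, where $\alpha_{i,k}>0$ only if $2^{-k}>h/4$.

(c) $\nu/4\le W\le R+10$.

(d) Some block $i_0$ has $\|w_{i_0}\|\le U/(8M)$.

They hold for $r=0$. Assume that they hold up to $r$.

*Step 2: the selected constraint.* The best type I constraint with block $i_0$ shows that

$$\mu\ge G+c\|w\|-\frac U{4M}\ge\frac U2+c\|w\|>0.\tag{14}$$

Note also that $U/(4M)\le c\|w\|/2$.

Suppose that the selected constraint has type I. Then $\mu\le g_k(h)+c\|w_{-i}\|$. By (14), the premise of (12) holds and $\|w_{-i}\|\ge\|w\|/2$. Maximality forces $q=cw_{-i}/\|w_{-i}\|$. So $w_{-i}$ is multiplied by $1-\theta$, where

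$$\nu c^2\le\theta:=\frac{\ell c}{\|w_{-i}\|}\le\frac{8c}W+4c^2<1.\tag{15}$$

Suppose that it has type II, and put $\beta:=\xi_{i',k'}^\top w$. By (14), $\beta\ge\frac34c\|w\|>U/(8M)$, so $i'\ne i_0$. Comparison with the constraint having the same $(q,s)$, block $i_0$ and the best label again gives the premise of (12). By (11), $\alpha_{i',k'}\ge\frac89\beta>0$, so (b) yields $s>16U/\nu$. Hence $\mu\le\frac23\beta$. The coefficient $\alpha_{i',k'}$ decreases by $\frac23\ell\le\frac89\beta$, and so it stays nonnegative.

In both cases (b) is preserved. Moreover $\|w^+\|\ge\ell\sigma\ge\nu U/4$.

*Step 3: the size of $W$.* The ratios $\ell/U$ and $\|w^+\|/U$ are bounded in terms of $\nu$ alone, and $U^+/U=1-\rho\rho_k\ell/U$. We fix $\rho$ so small that

$$\frac{U^+}U\ge1-\frac{\nu c^2}{2Q},\qquad(W^+)^2\le\frac{\|w^+\|^2}{U^2}+1.\tag{16}$$

This preserves (a) and the lower bound in (c). From (13), (14) and (16),

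$$(W^+)^2\le\begin{cases}W^2+8cW+17&\text{for type I},\\ W^2-28cW-13&\text{for type II}.\end{cases}\tag{17}$$

In particular $W^+\le W+5$.

Consider an iteration before the $r$-th with $W^+>W\ge R$. It has type I. It also has $\lambda>1.8$, since otherwise the last term of (13) is at most $-U^2$. As $\sigma>0.99$ for type I, it adds at least $1.78\,cWU$ to $\alpha_{i,k}$.

At the next iterate, consider the type II constraint with $q=\frac23\xi_{i,k}$, the block given by (d), and the best label. By (12) it has $s<2SU$, so its violation is at least $G^++(1.18\,cW-2S-1)U$. Every type I violation there is at most $G^++(cW+1)U$, which is smaller by the choice of $R$. So the next iteration has type II, and (17) gives $W^{++}\le W$.

It follows that no two consecutive terms of $W_0,\dots,W_{r+1}$ exceed $R+5$. Indeed, a first such pair $W_j,W_{j+1}$ would have $R<W_{j-1}\le R+5<W_j$, whence $W_{j+1}\le W_{j-1}$, a contradiction. Therefore $W_{r+1}\le R+10$, and (c) is preserved.

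*Step 4: a nearly empty block.* If $r+1\le L-2$, some block is still zero. Otherwise take a block in which none of the last $L-2$ iterations wrote.

Type II iterations do not increase the norm of this block, because its coefficients do not increase and all inner products are nonnegative. Type I iterations multiply the norm by at most $1-\nu c^2$, by (15). By (c) and (17), any $Q$ consecutive iterations include one of type I. By (16), they multiply $U$ by at least $1-\nu c^2/2$. So at $x^{r+1}$ the norm of the block, divided by $U$, is at most

$$2(R+10)\big(1-\nu c^2/2\big)^{\lfloor(L-2)/Q\rfloor}.$$

This is below $1/(8M)$ when $\gamma$ is small in terms of $\nu$ and $n$ is large. Thus (d) is preserved.

The induction is complete. By (14), $N>M\ge e^{\gamma\sqrt n}$ for large $n$. ■

## 6 Conclusions

Random steps give RASRA a provable advantage in exact termination. On $\mathcal P(n,\kappa)$ with $\sqrt2<\kappa<\kappa_\nu$, its worst-case expected number of iterations lies between $n-1$ and $O(n\log^2n)$. On the same class, every fixed step, every predetermined sequence and every deterministic rule based on the history of the run needs exponentially many iterations. The violations in the lower bounds become extremely small, so these results do not predict running times at a fixed positive tolerance.

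The left end $\sqrt2$ of this range is sharp, but we do not claim that $\kappa_\nu$ is. Theorems 8 and 11 show that, for each $\nu$, RASRA stops being polynomial in $n$ at some finite value of $\kappa$, which is at least $\kappa_\nu$. We leave open the value of this threshold, and whether the logarithmic factors in Theorem 8 are needed.

## References

[1] Agmon, S. (1954). The relaxation method for linear inequalities. *Can. J. Math.* 6, 382-392.

[2] Bauschke, H.H. & Tung, T.T. (2026). Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265.

[3] Combettes, P.L. & Madariaga, J.I. (2025). A geometric framework for stochastic iterations. arXiv:2504.02761.

[4] Ferrer, A., Goberna, M.A., González-Gutiérrez, E. & Todorov, M.I. (2015). A comparative note on the relaxation algorithms for the linear semi-infinite feasibility problem. Version of November 25, 2015.

[5] Goffin, J.-L. (1980). The relaxation method for solving systems of linear inequalities. *Math. Oper. Res.* 5, 388-414.

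[6] Goffin, J.-L. (1982). On the non-polynomiality of the relaxation method for systems of linear inequalities. *Math. Programming* 22, 93-103.

[7] González-Gutiérrez, E., Hernández Rebollar, L. & Todorov, M.I. (2012). Relaxation methods for solving linear inequality systems: converging results. *Top* 20, 426-436.

[8] Grimmer, B., Shu, K. & Wang, A.L. (2026). On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.

[9] Kolobov, V.I., Reich, S. & Zalas, R. (2020). Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems. arXiv:1905.05660.

[10] Levin, A.Yu. (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6, 286-290.

[11] Motzkin, T.S. & Schoenberg, I.J. (1954). The relaxation method for linear inequalities. *Can. J. Math.* 6, 393-404.

[12] Nemirovsky, A.S. & Yudin, D.B. (1983). *Problem complexity and method efficiency in optimization.* New York: Wiley.

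[13] Newman, D.J. (1965). Location of the maximum on unimodal surfaces. *J. ACM* 12, 395-398.

[14] Telgen, J. (1982). On relaxation methods for systems of linear inequalities. *European J. Oper. Res.* 9, 184-189.
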